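# ON THE PROBABILITY INTEGRAL TRANSFORM OF CONDITIONAL EMPIRICAL DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We study the limit laws of a kernel conditional empirical distribution function evaluated at a new observation, when the covariate has a density and the dependence is arbitrary. The possible limits are exactly the laws below the uniform law in convex order if and only if the kernel is positive definite. For such kernels, conditional empirical $\alpha$-quantiles have asymptotic level at most $2\alpha$, which no kernel improves. In dimension two or more this bound characterizes positive definiteness, whereas on the line it also holds for all log-concave kernels. The question arises because the distribution-free conditional Glivenko–Cantelli theorem needs an additional hypothesis, which we identify.

*AMS 2020 subject classifications.* Primary 62G30, 60F05; secondary 60E15, 62G08.

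*Key words and phrases.* Conditional empirical distribution function, probability integral transform, convex order, positive definite kernel, conditional quantile.

## 0. Introduction and main results.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R^{d'}$, and let $\mu$ be the law of $X$. The symbol $m(\cdot|x)$ stands both for a regular conditional distribution of $Y$ given $X=x$, defined for every $x$, and for its distribution function (d.f.). A *kernel* is a bounded Borel probability density $K$ on $\mathbb R^d$ with $K(u)=K(-u)$ a.e. Throughout, $a_n\to0$, $na_n^d\to\infty$ and $K_n(u)=a_n^{-d}K(u/a_n)$. The conditional empirical d.f. is

$$m_n(y|x)=\frac{\sum_{i=1}^n1_{\{Y_i\le y\}}K_n(x-X_i)}{\sum_{i=1}^nK_n(x-X_i)},\qquad 0/0=0.$$

Theorem 1 of Stute (1986) concerns the naive kernel, the indicator of $[-\frac12,\frac12)^d$. It asserts that if

$$\sum_n\exp(-\rho na_n^d)<\infty\quad\text{for every }\rho>0,\tag{1}$$

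then $D_n(x)=\sup_y|m_n(y|x)-m(y|x)|\to0$ a.s. for $\mu$-almost all $x$, whatever the law of $(X,Y)$.

In this generality the assertion is false. If $Y=X$ is uniform on $(0,1)$, then $m(x|x)=1$, whereas $m_n(x|x)\to\frac12$. The example also contradicts the weighted version, Theorem 2 of that paper, with weight one. The gap lies in the Pólya argument for the bias. That argument needs convergence at the jumps of $m(\cdot|x)$, and these may move with $x$.

Moving jumps are the only obstruction. With $m^j(\cdot|x)$ denoting the $j$th marginal, put

$$J(x)=\max_{1\le j\le d'}\ \sup\big\{m^j(\{t\}|x):\ \mathbb P(Y^j=t)=0\big\}.$$

**THEOREM 1.** *Let $K$ be the naive kernel and assume* (1). *For $\mu$-almost all $x$, with probability one,*

$$\tfrac12J(x)\le\liminf_nD_n(x)\le\limsup_nD_n(x)\le d'J(x).$$

*Hence the conditional Glivenko–Cantelli theorem holds if and only if $J=0$ $\mu$-a.e.*

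From now on $Y$ is real. The main object of this paper is the probability integral transform

$$U_n=m_n(Y|X),$$

the rank of a new response among the responses of its neighbors. Uniform convergence would give $U_n\to m(Y|X)$, a variable which is uniform or stochastically larger. Estimated conditional quantiles would then keep their nominal level. Weak convergence of $m_n(\cdot|x)$, which does hold in general, gives no such conclusion. We therefore ask: *which laws can $U_n$ approach when nothing is assumed about the dependence of $Y$ on $X$?*

Let $\mathcal L(Y)$ be the set of weak limit points of the laws of $U_n$. Let $\mathcal S$ be the set of *sub-uniform* laws, that is, of laws $\nu$ on $[0,1]$ with

$$\int\varphi\,d\nu\le\int_0^1\varphi(t)\,dt\quad\text{for all continuous convex }\varphi.$$

Equivalently,

$$\int v\,\nu(dv)=\tfrac12\quad\text{and}\quad\int(t-v)_+\,\nu(dv)\le\tfrac12t^2,\quad0\le t\le1.\tag{2}$$

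Call $K$ *positive definite* if $\hat K(\xi)=\int K(u)\cos(\xi\cdot u)\,du\ge0$ for all $\xi$. A statement holds for *typical* $g$ if it holds on a dense $G_\delta$ subset of $C_b(\mathbb R^d)$, the bounded continuous functions with the sup-norm. This subset may depend on $K$, $(a_n)$ and $\mu$.

**THEOREM 2.** *Let $X$ have a Lebesgue density.*

(i) *If $K$ is positive definite, then $\mathcal L(Y)\subset\mathcal S$ for every $Y$ with a continuous marginal d.f.*

(ii) *For every kernel and typical $g$, the d.f. of $g(X)$ is continuous and $\mathcal L(g(X))\supset\mathcal S$.*

(iii) *If $K$ is not positive definite, then for typical $g$ the set $\mathcal L(g(X))$ contains a law with variance greater than $\frac1{12}$, hence a law outside $\mathcal S$.*

Thus for a typical continuous regression function the cluster set equals $\mathcal S$ precisely when $\hat K\ge0$. The Gaussian, Laplace and triangular product kernels are positive definite. The naive, Epanechnikov and biweight kernels are not.

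REMARK. By Lemma 4 below, the conditional laws of $U_n$ given the sample have the same limit points with probability one. Also, if the model may vary with $n$, rough functions are not needed. The proof obtains a dense subset of $\mathcal S$ from linear models $Y=X^1+a_n\varepsilon$, whose noise is of the order of the bandwidth.

Sub-uniform laws are familiar from averages of $p$-values and from posterior predictive $p$-values. See Rüschendorf (1982) and Meng (1994), where the factor two of the next section appears, and Rubin-Delanchy and Lawson (2014), who realize every sub-uniform law by a posterior predictive $p$-value. These laws are also the continuous analogues of the tournament scores of Landau (1953). Our proof of (i) combines Landau's counting argument, used for prediction intervals by Barber, Candès, Ramdas and Tibshirani (2021), with Plancherel's theorem.

## 1. The level of conditional empirical quantiles.

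Let $q_n(\alpha|x)=\inf\{y:m_n(y|x)\ge\alpha\}$. As a lower prediction bound, this quantile fails with probability

$$p_n(\alpha)=\mathbb P\big(Y<q_n(\alpha|X)\big)=\mathbb P(U_n<\alpha).$$

Under continuity assumptions on $m$, the behavior of $m_n$ is known in great detail; see Horváth and Yandell (1988) and Einmahl and Mason (2005). Without such assumptions, the closest work is on localized conformal prediction, whose basic version is this quantile with one observation added at infinity. Guan (2023) showed, using discrete covariates of growing dimension, that its coverage can be arbitrarily poor, and restored validity by recalibrating $\alpha$. Hore and Barber (2025) restored it by randomizing the center of the kernel. When $K$ is the autocorrelation of a probability density, averaging their randomized ranks explains why a factor two might be expected. Recent conditional coverage bounds for the modified procedures, such as those of Conrad et al. (2026) and Min, Peng and Zou (2026), impose regularity on the conditional distributions.

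The next theorem concerns the unmodified estimate and imposes no condition on $Y$. We know of no earlier result which identifies the kernels with the best worst-case level.

**THEOREM 3.** *Let $X$ have a Lebesgue density, and let $0<\alpha<\frac12$.*

(i) *For every kernel and typical $g$, the response $Y=g(X)$ satisfies $\limsup_np_n(\alpha)\ge2\alpha$.*

(ii) *Suppose that $K$ is positive definite, or that $d=1$ and $K$ is log-concave. Then*

$$\limsup_n\ \sup\,p_n(\alpha)\le2\alpha,\tag{3}$$

*the supremum being over all conditional distributions of $Y$ given $X$.*

(iii) *If $d\ge2$ and $K$ is not positive definite, the inequality in* (i) *is strict.*

So for $d\ge2$, the validity of (3) at a single level is equivalent to $\hat K\ge0$. The naive and Epanechnikov kernels satisfy (3) on the line and in no higher dimension. For $d=1$ we have only the two sufficient conditions in (ii); we do not know whether unimodality is enough.

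## 2. Lemmas and proofs.

PROOF OF THEOREM 1. Let $Q_n(x)=x+a_n(-\frac12,\frac12]^d$, and fix a Borel set $C\subset\mathbb R^{d'}$. For $\mu$-almost all $x$,

$$\mathbb P(Y\in C\mid X\in Q_n(x))\to m(C|x)\quad\text{and}\quad\liminf_n\mu(Q_n(x))/a_n^d>0.$$

The second fact is Lemma 2.2 of Devroye (1981). The first is the differentiation theorem for arbitrary measures [Wheeden and Zygmund (1977), Chapter 10]. Its covering argument applies to half-open cubes: if cubes are selected in decreasing order of size, omitting those whose center is already covered, then no point lies in more than $2^d$ of them. Bernstein's inequality and (1) now give $m_n(C|x)\to m(C|x)$ a.s., as in Stute (1986).

Let $\mathcal H_j$ consist of $\emptyset$, $\mathbb R$ and the sets $(-\infty,t)$, $(-\infty,t]$ with $t$ rational or an atom of $Y^j$. These families are countable. Hence, for almost all $x$, the convergence holds a.s. for all products $C=H_1\times\dots\times H_{d'}$, $H_j\in\mathcal H_j$. Fix such an $x$ and $\varepsilon>0$.

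For $t\in\mathbb R$ choose rationals $u<t<v$ with $m^j((u,v]\setminus\{t\}|x)\le\varepsilon$. If $t$ is not an atom of $Y^j$, bracket the sets $(-\infty,s]$, $u<s<v$, by the pair $(-\infty,u]\subset(-\infty,v]$. If it is an atom, use the two pairs $(-\infty,u]\subset(-\infty,t)$ and $(-\infty,t]\subset(-\infty,v]$. Each bracket has $m^j(\cdot|x)$-width at most $J(x)+\varepsilon$. Two further brackets handle large $|s|$, so by compactness finitely many suffice for all $s$. Their products bracket all orthants with width at most $d'(J(x)+\varepsilon)$. This proves the upper bound.

If $\mathbb P(Y^j=t)=0$, then a.s. no $Y_i^j$ equals $t$, so the $j$th marginal of $m_n(\cdot|x)$ has no jump at $t$. Therefore $D_n(x)\ge\frac12m^j(\{t\}|x)$ for all $n$. Since $m^j(\cdot|x)$ has countably many atoms, the lower bound follows. □

Unless stated otherwise, $X$ now has a density $f$, so that $K$ may be altered on a null set. Put

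$$\bar m_n(y|x)=\int K_n(x-z)m(y|z)\,dz,\qquad V_n=\bar m_n(Y|X),$$

$$\Delta_n=\int\sup_y|m_n(y|x)-\bar m_n(y|x)|\,f(x)\,dx.$$

Given the sample, the conditional expectation of $|U_n-V_n|$ is at most $\Delta_n$.

**LEMMA 4.** *We have $\mathbb E\Delta_n\to0$, uniformly in $m$. For each fixed $m$, $\Delta_n\to0$ a.s.*

PROOF. Let $N_n(y,x)=n^{-1}\sum_iK_n(x-X_i)1_{\{Y_i\le y\}}$ and

$$T_n(x)=\sup_{y\le\infty}|N_n(y,x)-f(x)\bar m_n(y|x)|.$$

Since $N_n(y,x)=m_n(y|x)N_n(\infty,x)$ and $0\le m_n\le1$, we have $\Delta_n\le2\int T_n\,dx$.

The bias $|\mathbb EN_n(y,x)-f(x)\bar m_n(y|x)|$ is at most $\int K_n(x-z)|f(z)-f(x)|\,dz$. The integral of this bound tends to zero, by continuity of translation in $L^1$.

Next write $f_n=K_n*f$. Symmetrization and Doob's inequality, applied after ordering the $Y_i$, give

$$\mathbb E\sup_y|N_n(y,x)-\mathbb EN_n(y,x)|\le4\big(\|K\|_\infty f_n(x)/(na_n^d)\big)^{1/2}.$$

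The left side is also at most $2f_n(x)$. Use the first bound on a large ball and the second outside it. As $f_n\to f$ in $L^1$, we get $\mathbb E\int T_n\to0$, and none of the bounds involves $m$.

Finally, changing one observation changes $\int T_n$ by at most $2/n$. The inequality of McDiarmid (1989), applied as in Devroye (1991), gives $\mathbb P(\int T_n>\mathbb E\int T_n+\varepsilon)\le e^{-n\varepsilon^2/2}$, which is summable. □

Let $\eta_n=\int K(u)\|\sqrt f-\sqrt f(\cdot-a_nu)\|_2\,du$. Then $\eta_n\to0$.

**LEMMA 5.** *If $Y$ has a continuous d.f., then $|\mathbb EV_n-\frac12|\le2\eta_n$. If $K$ is positive definite, then for every $Y$ and every $t$, with $\beta=\mathbb P(V_n\le t)$,*

$$\mathbb E\big[V_n1_{\{V_n\le t\}}\big]\ge\tfrac12\beta^2-2\eta_n.\tag{4}$$

PROOF. On pairs $((x,y),(z,y'))$ consider the symmetric measure

$$\Pi=K_n(x-z)\sqrt{f(x)f(z)}\;m(dy|x)\,m(dy'|z)\,dx\,dz.$$

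Its mass is at most one. Replacing $\sqrt{f(x)f(z)}$ by $f(x)$ gives a probability measure $P$, whose first marginal is the law of $(X,Y)$. By the Cauchy–Schwarz inequality, $P$ and $\Pi$ differ by at most $\eta_n$ on every set.

We have $\mathbb EV_n=P(y'\le y)$. Moreover, $\Pi$ is absolutely continuous with respect to the law of two independent observations. If $Y$ has a continuous d.f., it follows that $\Pi(y=y')=0$, so $\Pi(y'\le y)$ is half the mass of $\Pi$. This gives the first assertion.

Let $B=\{(x,y):\bar m_n(y|x)\le t\}$ and $E=\mathbb R^{d+1}$. By the symmetry of $\Pi$,

$$\mathbb E\big[V_n1_{\{V_n\le t\}}\big]\ge P\big((B\times B)\cap\{y'\le y\}\big)\ge\tfrac12\Pi(B\times B)-\eta_n.$$

If $\hat K\ge0$, the form $(\varphi,\psi)\mapsto\int\varphi\,(K_n*\psi)\,dx$ is nonnegative definite on $L^2$. Apply the Cauchy–Schwarz inequality for this form to $\varphi(x)=\sqrt{f(x)}\,m(\{y:(x,y)\in B\}|x)$ and $\psi=\sqrt f$. We obtain

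$$\Pi(B\times B)\ge\Pi(B\times B)\,\Pi(E\times E)\ge\Pi(B\times E)^2\ge\beta^2-2\eta_n.\qquad\square$$

The lower bounds will be built at bandwidth one and then transferred to a single regression function. For a Borel function $h:\mathbb R^d\times[0,1]\to\mathbb R$ define the local rank

$$r(x,w)=\int\!\!\int_0^1K(u)\,1\{h(x-u,w')\le h(x,w)\}\,dw'\,du.$$

Call $h$ a *pattern* if all its level sets are Lebesgue null and $r$ is periodic in $x$ with respect to some lattice of full rank. The *rank law* of the pattern is the law of $r(x,w)$ when $(x,w)$ is uniform on the product of a period cell and $[0,1]$.

We shall use Fejér's lemma: if $\psi$ is bounded, measurable and periodic and $\varphi\in L^1$, then $\int\psi(x/a)\varphi(x)\,dx$ tends, as $a\to0$, to the mean of $\psi$ times $\int\varphi$.

**LEMMA 6.** *For typical $g$, the d.f. of $g(X)$ is continuous and $\mathcal L(g(X))$ contains every rank law.*

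PROOF. Let $\mathcal G$ be the set of $g\in C_b$ with $\mathbb P(g(X)=g(X_1))=0$. This probability is upper semicontinuous in $g$, so $\mathcal G$ is a $G_\delta$. It is also dense. Indeed, for the functions $g(x)+t\arctan x^1$, the events that a tie occurs are a.s. disjoint for different $t$, so all but countably many of them are null.

We need the following continuity property.

(C) *Fix $n$. If $(X,Y^{(j)})\to(X,Y)$ in distribution and $Y$ has a continuous d.f., then the laws of $U_n$ for the responses $Y^{(j)}$ converge to the law of $U_n$ for $Y$.*

To see this, write $U_n=\sum_i\omega_i1_{\{Y_i\le Y\}}$, where the $\omega_i$ are bounded Borel functions of $(X,X_1,\dots,X_n)$. Approximate them in mean by bounded continuous functions. The error does not depend on $j$. Since the limit has no ties, the continuous mapping theorem gives (C).

Let $h$ be a pattern with rank law $\nu$. After an increasing transformation we may assume $0<h<1$. Fix $g_0\in C_b$, $\varepsilon>0$ and $N\ge1$. Let $c=\lfloor g_0/\varepsilon\rfloor$, let $W$ be uniform on $[0,1]$ and independent of $X$, and consider the response $\gamma_n(X,W)$, where

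$$\gamma_n(x,w)=\varepsilon\big(c(x)+h(x/a_n,w)\big).$$

It has a continuous d.f., and $|\gamma_n-g_0|\le\varepsilon$. For this response,

$$|V_n-r(X/a_n,W)|\le\int K(u)1\{c(X-a_nu)\ne c(X)\}\,du.$$

The right side tends to zero in mean, because $c$ is integer valued and translation is continuous in $L^1_{\rm loc}$. By Fejér's lemma and the uniformity in Lemma 4, the law of $U_n$ for $\gamma_n(X,W)$ tends to $\nu$. Fix $n\ge N$ for which its Lévy distance from $\nu$ is less than $1/N$.

It remains to remove $W$. By Lusin's theorem and truncation, $\gamma_n(X,W)$ is a limit in probability of variables $\gamma(X,W)$ with $\gamma$ continuous and $|\gamma-g_0|\le\varepsilon$. Put $\tau(s)=2\operatorname{dist}(s,\mathbb Z)$. By Fejér's lemma, $(X,\tau(jX^1))\to(X,W)$ in distribution as $j\to\infty$. The functions $x\mapsto\gamma(x,\tau(jx^1))$ belong to $C_b$, and $\mathcal G$ is dense. Hence $(X,\gamma_n(X,W))$ is a limit in distribution of pairs $(X,g(X))$ with $g\in\mathcal G$ and $\|g-g_0\|\le2\varepsilon$.

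Let $O(\nu,N)$ be the set of $g$ such that, for some $n\ge N$, the law of $U_n$ for $g(X)$ is at Lévy distance less than $1/N$ from $\nu$. By (C), one of the functions just constructed lies in $O(\nu,N)$. By (C) again, it is an interior point. So $O(\nu,N)$ has dense interior. Intersect $\mathcal G$ with these interiors, over all $N$ and over a countable dense set of rank laws. Baire's theorem and the closedness of $\mathcal L(g(X))$ complete the proof. □

PROOF OF THEOREM 2. (i) By (4),

$$\mathbb E(t-V_n)_+\le t\beta-\tfrac12\beta^2+2\eta_n\le\tfrac12t^2+2\eta_n.$$

Also $\mathbb EV_n\to\frac12$. By Lemma 4, every limit law of $U_n$ satisfies (2).

(ii) By Lemma 6 it suffices to approximate each $\nu\in\mathcal S$ by rank laws. Let $G$ be the d.f. of the first marginal of $K$. For $c\in\mathbb R^N$, the pattern which equals $x^1+c_i$ for $(i-1)/N<w\le i/N$ has a rank law giving mass $1/N$ to each of the points

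$$r_i(c)=N^{-1}\sum_{j=1}^NG(c_i-c_j).$$

These are the mean scores in a linear model for paired comparisons. That such scores are dense among all tournament scores is known [cf. Joe (1988) and Aldous and Kolesnik (2022)]. We give the argument, as $G$ need not be strictly increasing.

Let $Q$ be the quantile function of $\nu$. From (2), $\int_0^tQ\ge t^2/2$, with equality at $t=1$. Put

$$q_i=(N-1)\int_{(i-1)/N}^{i/N}Q+\frac1{2N}.$$

The $q_i$ are nondecreasing and sum to $N/2$, and their empirical law tends to $\nu$ as $N\to\infty$. Furthermore,

$$\sum_{i\in I}q_i>\frac{|I|^2}{2N}\quad\text{for every nonempty proper subset }I\subset\{1,\dots,N\}.\tag{5}$$

Let $\Gamma(v)=\int_0^v(G-\frac12)$ and

$$\Phi(c)=\frac1{2N}\sum_{i,j}\Gamma(c_i-c_j)-\sum_i(q_i-\tfrac12)c_i.$$

Then $\partial_i\Phi=r_i-q_i$, and $\Phi$ is unchanged when a constant is added to all $c_i$. As $|v|\to\infty$ we have $\Gamma(v)=|v|/2+o(|v|)$. If $\Gamma(v)$ is replaced by $|v|/2$, then $\Phi(c)$ becomes

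$$\int_{\min c}^{\max c}\Big(\sum_{i\in I_s}q_i-\frac{|I_s|^2}{2N}\Big)ds,\qquad I_s=\{i:c_i\le s\}.$$

By (5), this is at least a positive multiple of $\max c-\min c$. Hence $\Phi$ attains its minimum, and there $r_i=q_i$ for all $i$.

(iii) Choose $\xi$ with $\lambda=\hat K(\xi)<0$. Let $h(x,\cdot)$ be the inverse of the d.f.

$$y\mapsto y+y(1-y)\cos(\xi\cdot x),\qquad0\le y\le1.$$

Convolution with $K$ multiplies the cosine by $\lambda$, so $r=(1-\lambda)h+\lambda w$. Over a period, $h$ and $w$ are both uniform on $[0,1]$, and they are not a.s. equal. Therefore $\mathbb Er=\frac12$ and

$$\mathbb Er^2=\tfrac13-\lambda(1-\lambda)\,\mathbb E(h-w)^2>\tfrac13.$$

(This is the variance computation for linear pools of Gneiting and Ranjan (2013), with one weight negative.) Now apply Lemma 6. □

Theorem 3 requires two further lemmas. The first replaces positive definiteness on the line by a random partition.

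**LEMMA 7.** *Let $K$ be an even log-concave density on $\mathbb R$, right continuous on $[0,\infty)$. Let $I$ be a bounded interval and $\sigma$ a finite measure on $I\times\mathbb R$. Suppose that, for some $t\ge0$,*

$$\int K(x-z)1_{\{y'\le y\}}\,\sigma(dz,dy')\le t\quad\text{for }\sigma\text{-almost all }(x,y).$$

*Then the mass $M$ of $\sigma$ is at most $t\,(2|I|+1/K(0))$.*

PROOF. Assume $M>0$, fix $\varepsilon>0$, and draw $N$ independent points from $\sigma/M$. By Hoeffding's inequality and a union bound, for large $N$ there is a realization $(x_i,y_i)$, numbered so that $y_1\le\dots\le y_N$, with

$$\sum_{j\le i}K(x_i-x_j)\le N(t+\varepsilon)/M\quad\text{for all }i.\tag{6}$$

Keep these points fixed.

The function $S(v)=K(v)/K(0)$, $v\ge0$, is the survival function of a positive random variable with mean $1/(2K(0))$. Log-concavity gives $S(s+v)\le S(s)S(v)$. Cut the line into cells by a stationary renewal process with this spacing distribution. The distances $A$ and $B$ from a given point to the left and right ends of its cell satisfy

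$$\mathbb P(A>s,\,B>v)=2K(0)\int_{s+v}^\infty S.$$

So $A$ and $B$ are exchangeable and have no atoms, and

$$\mathbb P(B>v\mid A=s)=S(s+v)/S(s)\le S(v).$$

Say that $i$ *leads* if it is the largest index among the points in the cell of $x_i$. Taking $A$ and $B$ at $x_i$, this event is a.s. of the form $\{A\le a,\,B\le b\}$ with constants $a,b\in[0,\infty]$. A point $x_j=x_i+v$, $v\ge0$, lies in the same cell when $B>v$. Given $A$, the events $\{B\le b\}$ and $\{B>v\}$ are negatively correlated. Consequently

$$\mathbb P(i\text{ leads and }x_j\text{ is in its cell})\le S(|x_i-x_j|)\,\mathbb P(i\text{ leads}).$$

By symmetry the same holds if $x_j<x_i$.

Each $j$ shares its cell with exactly one leader $i$, and $i\ge j$. The expected number of leaders is at most the expected number of cells meeting $I$, which is $1+2K(0)|I|$. Summing over $j\le i$ and using (6), we get

$$N\le\big(1+2K(0)|I|\big)\frac{N(t+\varepsilon)}{MK(0)}.$$

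Let $\varepsilon\downarrow0$. □

A negative Fourier coefficient allows one to lower the *average* rank of the smallest responses, by placing them in stripes. To violate (3), all of these ranks must be lowered together. Lemma 7 shows that this may be impossible on the line. With a second dimension it can always be done, by letting the response increase along the stripes and bending its level sets. The resulting equation is a nonlocal relative of the cell problem for plane-like surfaces in a periodic medium [cf. Caffarelli and de la Llave (2001)].

**LEMMA 8.** *Let $d\ge2$, $\xi\ne0$ and $\lambda=\hat K(\xi)$. For $\delta>0$ put $\rho(\theta)=1+\delta\cos\theta$ and $\kappa=\frac12+\frac14\lambda\delta^2$. If $\delta$ is small enough, there are a vector $e$, linearly independent of $\xi$, and a bounded $2\pi$-periodic Borel function $\phi$ such that $H(x)=e\cdot x+\phi(\xi\cdot x)$ satisfies*

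$$\int K(u)\,\rho(\xi\cdot(x-u))\,1\{H(x-u)\le H(x)\}\,du=\kappa\quad\text{for almost all }x.\tag{7}$$

PROOF. We first choose $e$. Let $Z$ have density $K$, and start with any $e$ linearly independent of $\xi$. The vector $(S,T)=(\xi\cdot Z,-e\cdot Z)$ has a density $k$. We may assume that $k(-s,-t)=k(s,t)$ everywhere and that each $k(s,\cdot)$ is integrable.

The points $(s,t)$ for which $t$ is a Lebesgue point of $k(s,\cdot)$ and $k(s,t)>0$ form a set of positive area. By Fubini's theorem, this set meets some line $t=t_0s$ in a set of positive length. Replacing $e$ by $e+t_0\xi$, we may assume $t_0=0$. Put

$$F(s,v)=\int_0^vk(s,t)\,dt.$$

There are then constants $b,c>0$ and a set $A$ of positive measure, contained in an interval of length $2\pi$, such that

$$|F(s,v)|\ge c|v|\quad\text{for }s\in A,\ |v|\le b.\tag{8}$$

None of these choices depends on $\delta$. Note that $F(s,\cdot)$ is continuous and nondecreasing, that $F(-s,-v)=-F(s,v)$, and that $|F(s,v)|$ is bounded by the density of $S$.

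Write $\langle\cdot\rangle$ for the mean over $\theta\in[0,2\pi]$, and let $\nabla_s\phi(\theta)=\phi(\theta)-\phi(\theta-s)$. At $\theta=\xi\cdot x$, the left side of (7) is

$$\begin{aligned}R_\phi(\theta)&=\mathbb E\big[\rho(\theta-S)1\{T\le\nabla_S\phi(\theta)\}\big]\\&=R_0(\theta)+\int\rho(\theta-s)F(s,\nabla_s\phi(\theta))\,ds.\end{aligned}\tag{9}$$

Assume $\delta\le\frac12$. Then $\rho\ge\frac12$ and $|R_0-\kappa|\le\delta$.

The measure-preserving substitution $(\theta,S,T)\mapsto(\theta-S,-S,-T)$ reverses the inequality in (9), and equality there has probability zero. Hence $\langle\rho R_\phi\rangle=\frac12\mathbb E\langle\rho(\theta)\rho(\theta-S)\rangle=\kappa$. Since $\langle\rho\rangle=1$,

$$\langle\rho\,(R_\phi-\kappa)\rangle=0\quad\text{for every }\phi.\tag{10}$$

Now let $\Gamma(s,v)=\int_0^vF(s,t)\,dt\ge0$ and

$$\mathcal E(\phi)=\frac12\Big\langle\int\rho(\theta)\rho(\theta-s)\,\Gamma(s,\nabla_s\phi(\theta))\,ds\Big\rangle+\langle\rho\,(R_0-\kappa)\,\phi\rangle.$$

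This functional is convex and Lipschitz on $L^2$ of the circle. By the antisymmetry of $F$, its derivative in the direction $\psi$ is $\langle\rho(R_\phi-\kappa)\psi\rangle$. It attains its minimum on the weakly compact convex set $\{0\le\phi\le b\}$. At a minimizer,

$$\phi=0\ \text{ a.e. on }\{R_\phi>\kappa\},\qquad\phi=b\ \text{ a.e. on }\{R_\phi<\kappa\}.$$

Suppose that $R_\phi$ is not a.e. equal to $\kappa$. By (10), both of these sets then have positive measure.

Take $\theta_0$ with $\phi(\theta_0)=0$ and $R_\phi(\theta_0)>\kappa$. All differences $\nabla_s\phi(\theta_0)$ are nonpositive, so (8) and (9) give the first of the inequalities

$$\int_A\phi(\theta_0-s)\,ds\le\frac{2\delta}c,\qquad\int_A\big(b-\phi(\theta_1-s)\big)\,ds\le\frac{2\delta}c.\tag{11}$$

The second follows in the same way at a point $\theta_1$ with $\phi(\theta_1)=b$ and $R_\phi(\theta_1)<\kappa$.

On the other hand, $\phi$ is nearly constant. From $\mathcal E(\phi)\le\mathcal E(0)=0$ and (8),

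$$\frac c{16}\int_A\langle(\nabla_s\phi)^2\rangle\,ds\le\delta b.$$

By Parseval's identity, the integral is at least $\gamma\langle(\phi-\langle\phi\rangle)^2\rangle$, where

$$\gamma=\inf_{j\ge1}\int_A(2-2\cos js)\,ds.$$

Each term in this infimum is positive, and the terms tend to $2|A|$ by the Riemann–Lebesgue lemma. So $\gamma>0$, and $\langle|\phi-\langle\phi\rangle|\rangle=O(\sqrt\delta)$.

Inserting this in (11) yields both $\langle\phi\rangle=O(\sqrt\delta)$ and $b-\langle\phi\rangle=O(\sqrt\delta)$, with constants independent of $\delta$. For small $\delta$ this is a contradiction. □

PROOF OF THEOREM 3. (i) For $0<\beta<2\alpha$, the law with mass $\beta$ at $\beta/2$ and mass $1-\beta$ at $(1+\beta)/2$ belongs to $\mathcal S$, by Jensen's inequality. Theorem 2(ii) and the portmanteau theorem give $\limsup_np_n(\alpha)\ge\beta$. Let $\beta\uparrow2\alpha$.

(ii) For $t>\alpha$ we have $p_n(\alpha)\le\mathbb P(V_n\le t)+\mathbb E\Delta_n/(t-\alpha)$. By Lemma 4 it suffices to show that $\mathbb P(V_n\le t)\le2t+o(1)$, uniformly in $m$.

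If $K$ is positive definite, (4) gives $t\beta\ge\frac12\beta^2-2\eta_n$, whence $\beta\le2t+2\sqrt{\eta_n}$.

In the log-concave case, modify $K$ on a null set so that Lemma 7 applies. Put $\rho_n(x)=m(\{y:\bar m_n(y|x)\le t\}|x)$, so that $\mathbb P(V_n\le t)=\int\rho_nf$. Apply Lemma 7 to the kernel $K_n$ and the measure

$$\sigma(dx,dy)=1\{x\in I,\ \bar m_n(y|x)\le t\}\,m(dy|x)\,dx.$$

It shows that $\int_I\rho_n\le t(2|I|+a_n/K(0))$ for every bounded interval $I$. Since $0\le\rho_n\le1$, any nonnegative step function $f_0$ with bounded support satisfies

$$\int\rho_nf\le\|f-f_0\|_1+2t\int f_0+O(a_n),$$

where the last term does not depend on $m$. Let $n\to\infty$, and then let $f_0\to f$ in $L^1$.

(iii) Take $\xi$ with $\hat K(\xi)<0$. Choose $\delta$ so small that Lemma 8 applies and $2\alpha(1+\delta)<1$. As $\kappa<\frac12$, there is a $\beta>2\alpha$ with $\beta\kappa<\alpha$ and $\beta(1+\delta)<1$. Define

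$$h(x,w)=\begin{cases}\arctan H(x)&\text{if }w\le\beta\rho(\xi\cdot x),\\2+w&\text{otherwise.}\end{cases}$$

The level sets of $h$ are null, because $e$ and $\xi$ are linearly independent. Its local rank depends on $x$ only through $\xi\cdot x$ modulo $2\pi$. So $h$ is a pattern. By (7), $r=\beta\kappa$ almost everywhere on $\{w\le\beta\rho(\xi\cdot x)\}$. The rank law thus has mass at least $\beta$ at the point $\beta\kappa<\alpha$. By Lemma 6, $\limsup_np_n(\alpha)\ge\beta>2\alpha$ for typical $g$. □

REMARK. The excess in (iii) need not be small. For the naive kernel, place cubes of side $s<\alpha^{1/d}$ on the lattice $(s+\frac12)\mathbb Z^d$, and let $h=w$ on these cubes and $h=1+w$ elsewhere. Then $r\le s^d<\alpha$ on the cubes. By Lemma 6, for typical $g$,

$$\limsup_np_n(\alpha)\ge2^d\alpha\,(1+2\alpha^{1/d})^{-d}.$$

REMARK. The density of $X$ cannot be dropped from Theorem 2(i). Let $d=1$ and $K(u)=(1-|u|)_+$, which is positive definite. Choose $n_k\ge4^k$ with $a_{n_{k+1}}\le a_{n_k}/(k+2)$, and put

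$$Y=X=\tfrac12\sum_kI_ka_{n_k},$$

where the $I_k$ are independent and equal $0$ or $1$ with probabilities $\frac13$ and $\frac23$.

Take $n=n_k$ with $k$ large. Then $K((X-X_i)/a_n)$ vanishes unless $X_i$ shares its first $k-1$ digits with $X$. In that case it equals $1+o(1)$ if the $k$th digits agree and $\frac12+o(1)$ if they do not. The responses are ordered lexicographically by their digits, and $n_k3^{-k}\to\infty$. So, with $W$ uniform, the law of $U_{n_k}$ tends to the mixture of $W/2$ and $(1+4W)/5$ with weights $\frac13$ and $\frac23$. This law has mean $\frac{29}{60}$ and is not in $\mathcal S$.
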